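# SHORT PROOFS FOR LEARNING OF BOUNDED UNIONS OF INTERSECTIONS OF PATTERN LANGUAGES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Fix a finite alphabet $\Sigma$ and an integer $k\ge1$, and let $\mathcal{PL}_*^k$ consist of the unions of at most $k$ finite intersections of nonerasing pattern languages. Sato and Mukouchi showed that this class is inferable from positive examples and refutably inferable from complete examples. We prove their theorem, including its structural assertions, by one induction on $k$. Neither Ramsey's theorem nor a general criterion for inferability is used.

We also give a short proof of their theorem that semantic and syntactic containment agree when the patterns are regular, $k\ge3$ and $\sharp\Sigma\ge2k-1$. The characteristic set theorem of Sato, Mukouchi and Zheng, which carries the difficulty there, is proved rather than quoted. Its proof comes down to counting letters and examining six strings of length two.

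*Key words and phrases.* Pattern language, inductive inference, refutable inference, characteristic set, compactness.

## 1 Introduction.

A learner in the model of Gold [5] reads examples of a language and must eventually settle on a correct description of it. Angluin [1] showed that positive examples suffice for pattern languages, and Wright [11] extended this to their bounded unions. Mukouchi and Arikawa [7] considered learners that must also reject the whole class when the target lies outside it.

The main theorem of Sato and Mukouchi [9, Theorems 2 and 3] says that $\mathcal{PL}_*^k$ is inferable from positive examples and refutably inferable from complete examples. Their derivation starts from the finite thickness of the class of intersections and then calls on three general results:

- unions preserve finite elasticity, which Wright [11] proved with Ramsey's theorem;
- finite elasticity implies inferability [11];
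- finite elasticity, M-finite thickness and a computable consistency test together imply refutable inferability (Sato [8]).

In Section 3 we replace this chain by a single lemma and an explicit machine. The lemma gives a finite characteristic set for *every* set of strings, inside the class or not, so it serves for inference and refutation alike. Links between finite elasticity and finiteness properties of this kind are known (see de Brecht et al. [3]), and the branching in our induction is the familiar search tree for hitting sets. The machine is a variant of Gold's identification by enumeration. The contribution here is the direct route.

The other principal result of [9], its Theorem 6, equates semantic and syntactic containment for regular patterns when $k\ge3$ and $\sharp\Sigma\ge2k-1$. It is stated there without proof. Without intersections it is the theorem of Sato, Mukouchi and Zheng [10], which improved the bound $2k+1$ of Arimura, Shinohara and Otsuki [2]. Intersections are easy to add, so quoting [10] would leave out all the work.

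In Section 4 we prove this result from the definitions. We keep from [10] the plan of replacing one variable at a time by strings of length at most two. The simplification is that, at each step, a pattern can be replaced by a single constant string. Letter counting then controls all overlaps of that string at once.

Two further sources should be credited. That three letters suffice against a single regular pattern goes back to Mukouchi [6]. Colbourn et al. [4, Theorem 5] proved a corresponding fact for strings, by an index calculation related to our Lemma 3. We also recall a later treatment of the theorem of [10] by Taketa, Uchida, Shoudai, Matsumoto, Suzuki and Miyahara, which repairs a step of the original proof by a case analysis of two-letter substitutions. Our descriptions of that work and of the proofs in [6], [10] and [11] are from memory, and nothing below depends on them.

## 2 Preliminaries.

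Throughout, $\Sigma$ is a nonempty finite alphabet, whose elements are called *letters* or *constants*. A *language* is a subset of $\Sigma^+$. A *pattern* is a nonempty string of constants and variables, and it is *regular* if no variable is repeated.

We write $p\preceq q$, and call $p$ an *instance* of $q$, if $p=q\theta$ for a homomorphism $\theta$ that fixes constants and sends variables to patterns. Patterns that differ only by renaming variables are identified. Put $L(p)=\{w\in\Sigma^+\mid w\preceq p\}$. Since $p\preceq q$ implies $|q|\le|p|$, a given pattern is an instance of only finitely many patterns, and these can be listed effectively.

For nonempty finite sets $P_1,\dots,P_n$ of patterns, put
$$L(\{P_1,\dots,P_n\})=\bigcup_{i=1}^n\ \bigcap_{p\in P_i}L(p).$$
The languages of this form with $n\le k$ make up $\mathcal{PL}_*^k$. We write $\mathcal{PL}_*=\mathcal{PL}_*^1$ and $\mathcal{PL}_*^0=\{\emptyset\}$. Allowing the empty union adds nothing for $k\ge1$, because $L(a)\cap L(aa)=\emptyset$. The class $\mathcal{RPL}_*^k$ is defined in the same way from regular patterns.

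Enumerating descriptions indexes each class as $L_0,L_1,\dots$, with "$w\in L_i$" decidable uniformly in $w$ and $i$. The class is *inferable from positive examples* if one algorithm, reading any enumeration of any nonempty member $A$, outputs guesses that converge to an index of $A$. It is *refutably inferable from complete examples* if one algorithm, reading any enumeration of $\Sigma^+$ labelled by membership in an arbitrary language $A$, converges to an index of $A$ when $A$ is in the class, and halts with a refutation otherwise.

The statements in [9] involve three more notions.

- A class has *finite elasticity* if there are no infinite sequences of strings $w_0,w_1,\dots$ and members $K_1,K_2,\dots$ with $w_0,\dots,w_{n-1}\in K_n$ and $w_n\notin K_n$ for all $n\ge1$.
- It has *M-finite thickness* if, for every nonempty finite $T$, the family of members containing $T$ has finitely many minimal elements, and each member of that family includes a minimal one.
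- For finite $T$ and $F$, the value $\mathrm{econ}(T,F)$ is $1$ if some member contains $T$ and is disjoint from $F$, and $0$ otherwise.

## 3 Inference of bounded unions of intersections.

The members of $\mathcal{PL}_*$ containing a string $w$ are the intersections formed from the finitely many patterns $p$ with $w\preceq p$. So they are finite in number and can be listed effectively. This is the finite thickness observed in [9].

**Lemma 1** *For every $k\ge0$ and every $A\subseteq\Sigma^+$, there is a finite set $T_k(A)\subseteq A$ such that each member of $\mathcal{PL}_*^k$ containing $T_k(A)$ contains $A$.*

*Proof.* Put $T_k(\emptyset)=\emptyset$. For $A\ne\emptyset$, choose $w\in A$ and define
$$T_0(A)=\{w\},\qquad T_k(A)=\{w\}\cup\bigcup_{w\in B\in\mathcal{PL}_*}T_{k-1}(A\setminus B)\quad(k\ge1).$$
These are finite subsets of $A$, and the claim is vacuous for $k=0$. Let $k\ge1$ and $T_k(A)\subseteq L\in\mathcal{PL}_*^k$. Then $L=B\cup L'$ with $w\in B\in\mathcal{PL}_*$ and $L'\in\mathcal{PL}_*^{k-1}$. The set $T_{k-1}(A\setminus B)$ misses $B$, so it lies in $L'$. By induction $A\setminus B\subseteq L'$, and hence $A\subseteq L$. ∎

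**Theorem 1 (Sato and Mukouchi [9, Theorems 2 and 3])** *For every $k\ge1$, the class $\mathcal{PL}_*^k$*

1. *has finite elasticity;*
2. *is inferable from positive examples;*
3. *has M-finite thickness and a computable function* econ*;*
4. *is refutably inferable from complete examples.*

*The same holds for $\mathcal{RPL}_*^k$.*

*Proof.* (1) Given sequences as in the definition, let $A=\{w_0,w_1,\dots\}$. For large $n$ we have $T_k(A)\subseteq K_n$. Then $w_n\in A\subseteq K_n$, a contradiction.

(2) After $n$ examples, call $i\le n$ a *candidate* if $L_i$ contains the positive examples read so far. Guess the candidate whose language has the fewest strings of length at most $n$, breaking ties by the least index. If there is no candidate, guess $0$.

Let $h$ be the least index of the target $A$. For large $n$, the index $h$ is a candidate and all of $T_k(A)$ has been read. Then the language of every candidate contains $A$, so no index greater than $h$ is chosen. Each of the finitely many $i<h$ with $A\subseteq L_i$ has $L_i\ne A$, and loses to $h$ once $n$ reaches the length of some string in $L_i\setminus A$. Thus the guesses converge to $h$.

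(3) For finite $T$, let $\mathcal C(T)$ consist of the languages that contain $T$ and are unions of at most $k$ members of $\mathcal{PL}_*$, each meeting $T$. This family is finite and can be listed effectively. Every $L\in\mathcal{PL}_*^k$ containing $T$ includes a member of $\mathcal C(T)$: delete from the union the terms that miss $T$.

Hence the minimal languages of the class containing $T$ are exactly the minimal members of $\mathcal C(T)$, and every such $L$ includes one. Also, $\mathrm{econ}(T,F)=1$ exactly when some member of $\mathcal C(T)$ misses $F$, which is decidable.

(4) Run the machine of (2), but refute as soon as econ is $0$ on the positive and negative examples read so far. If the target $A$ is in the class, this never happens, and the argument of (2) applies, also when $A=\emptyset$.

Otherwise, by Lemma 1, each of the finitely many members of $\mathcal C(T_k(A))$ contains $A$ properly. Choose a finite $F\subseteq\Sigma^+\setminus A$ that meets all of them. Then $\mathrm{econ}(T_k(A),F)=0$, so the machine has refuted by the time it has read $T_k(A)$ and $F$.

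Nothing in this section changes if all patterns are required to be regular. ∎

## 4 Containment for sets of regular patterns.

In this section, $u$ and $v$ are possibly empty strings of constants and variables. We regard the empty string as an instance of itself. Two consequences of regularity will be used.

- The instances of a regular pattern $q'q''$ are the concatenations of an instance of $q'$ and an instance of $q''$.
- If a regular pattern begins (ends) with a variable, then its instances remain instances when extended on the left (right).

We say that $w\in\Sigma^+$ *blocks* $s\in\Sigma^+$ in the context $(u,v)$ if some occurrence of $w$ in $usv$ shares a position with the displayed $s$. The context is $(u,v)$ unless another is named.

**Lemma 2** *Let $q$ be regular and $x$ a variable. Suppose that $uxv\not\preceq q$, but $uav\preceq q$ for some letter $a$. Then there is a string $w\in\Sigma^+$ that blocks every $s\in\Sigma^+$ with $usv\preceq q$.*

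*Proof.* Write $uav=q\theta$. The displayed $a$ is not in the image of a variable, since changing it to $x$ there would give $uxv\preceq q$. So it belongs to a maximal run $w$ of constants in $q$. Write $q=q'wq''$. Then a prefix of $u$ is an instance of $q'$, and a suffix of $v$ is an instance of $q''$.

Now let $usv=q\tau$, and suppose that the image of this run lies inside $u$. Then $u=u_1u_2$ with $u_1\preceq q'w$. Moreover $q''$ is nonempty, so it begins with a variable. As a suffix of $v$ is an instance of $q''$, so is $u_2xv$. This gives $uxv\preceq q$, a contradiction. Symmetrically, the image of the run does not lie inside $v$. Therefore it meets $s$. ∎

The next three lemmas concern strings only.

**Lemma 3** *Let $\gamma$ be both a suffix of $u$ and a prefix of $v$. Suppose that $a\gamma b=\lambda s\rho$, where $a,b\in\Sigma$, $s\in\Sigma^2$, $\lambda$ is a suffix of $u$, and $\rho$ is a prefix of $v$. Then $s\in\{ab,ba\}$.*

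*Proof.* Since $|\lambda|+|\rho|=|\gamma|$, the string $\gamma$ begins with $\rho$, ends with $\lambda$, and equals $\rho\lambda$. Now count letters in $a\rho\lambda b=\lambda s\rho$. ∎

**Lemma 4** *A string $w$ blocks at most two letters. If it blocks two, they can be named $a,b$ so that every string of length two blocked by $w$ lies in $\Sigma a\cup b\Sigma\cup\{ab\}$.*

*Proof.* For each blocked letter, fix an occurrence of $w$ that blocks it, and mark the position of $w$ on which that letter falls. Distinct letters mark distinct positions. Suppose that there are at least two marks, and let the leftmost two carry $a$ and $b$, in this order. Then $a\ne b$ and
$$w=\alpha\,a\,\gamma\,b\,\beta,$$
where $\alpha$ and $\alpha a\gamma$ are suffixes of $u$, and $\beta$ and $\gamma b\beta$ are prefixes of $v$.

We claim that *whenever an occurrence of $w$ in $usv$ meets $s$, its displayed factor $a\gamma b$ meets $s$.*

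The string $\alpha a\gamma$ begins and ends with $\alpha$, so it has period $d=|a\gamma|$. Hence all its factors of length $d$ are rearrangements of $a\gamma$, and $\gamma b$ is not among them. If $s$ ended before the displayed $a$, the part of $w$ after $s$ would be a prefix of $v$ longer than $\gamma b\beta$. It would therefore begin with $\gamma b$, and this copy of $\gamma b$ would lie inside $\alpha a\gamma$, which is impossible. By left-right symmetry, $s$ cannot start after the displayed $b$. This proves the claim.

For $|s|=1$, the claim excludes a third mark, which would lie to the right of $b$. For $|s|=2$, it says that $s$ ends at the displayed $a$, starts at the displayed $b$, or lies inside $a\gamma b$. In the last case $s\in\{ab,ba\}$ by Lemma 3. ∎

**Lemma 5** *If $a_1,a_2,b_1,b_2,c$ are distinct letters, then no string blocks all of*
$$a_1c,\quad a_2c,\quad cc,\quad cb_1,\quad cb_2,\quad a_1b_2.$$

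*Proof.* Suppose that $w$ does. By Lemma 4, some letter $e\in\{a_1,a_2,c\}$ is not blocked by $w$ in the context $(u,cv)$. An occurrence of $w$ in $uecv$ that meets $ec$ must then start at the displayed $c$. So $w$ is a prefix of $cv$. Symmetrically, using $cc,cb_1,cb_2$, it is a suffix of $uc$.

As $w$ blocks $a_1b_2$, we have $w\ne c$. Thus $w=c\gamma c$, where $\gamma$ is a prefix of $v$ and a suffix of $u$. An occurrence of $w$ that meets $a_1b_2$ can neither start nor end there, so it covers both letters. Lemma 3 now gives $a_1b_2=cc$, a contradiction. ∎

Let $S_2(p)$ be the set of strings obtained from $p$ by replacing each variable with a member of $\Sigma\cup\Sigma^2$. For a set $P$ of patterns, put $S_2(P)=\bigcup_{p\in P}S_2(p)$.

**Theorem 2 (Sato, Mukouchi and Zheng [10])** *Let $k\ge3$ and $\sharp\Sigma\ge2k-1$, and let $p,q_1,\dots,q_k$ be regular patterns. If $S_2(p)\subseteq L(q_1)\cup\dots\cup L(q_k)$, then $p\preceq q_j$ for some $j$.*

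*Proof.* We use induction on the number of variables in $p$. If there are none, then $S_2(p)=\{p\}$ and the claim holds. Otherwise write $p=uxv$ with $x$ a variable. For each $s\in\Sigma\cup\Sigma^2$ we have $S_2(usv)\subseteq S_2(p)$, so $usv$ is an instance of some $q_j$ by induction.

Suppose that $p$ is an instance of no $q_j$. Assign each letter $a$ to one index $j$ with $uav\preceq q_j$. By Lemmas 2 and 4, no index receives more than two letters. Since $\sharp\Sigma\ge2k-1$, we may renumber so that each $j<k$ receives exactly two letters and $k$ receives at least one, say $c$.

Lemma 2 therefore applies to every $q_j$. It yields strings $w_1,\dots,w_k$ that together block all of $\Sigma^2$. For $j<k$, name the two letters assigned to $j$ as $a_j,b_j$ according to Lemma 4. The strings of length two blocked by $w_j$ then lie in
$$\Sigma a_j\cup b_j\Sigma\cup\{a_jb_j\}.$$
The letters $a_1,b_1,\dots,a_{k-1},b_{k-1},c$ are distinct, so none of these sets contains any of the six strings of Lemma 5. Hence $w_k$ blocks all six, a contradiction. ∎

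Finally we pass to intersections. For a nonempty finite set $P$ of patterns, $\mathrm{mi}\,P$ denotes the set of $\preceq$-maximal common instances of its members. *Syntactic containment* $P\sqsubseteq Q$ means that each member of $P$ is an instance of some member of $Q$.

**Theorem 3 (Sato and Mukouchi [9, Theorem 6])** *Let $k\ge3$, $\sharp\Sigma\ge2k-1$, $n\ge1$ and $1\le m\le k$. For nonempty finite sets $P_1,\dots,P_n,Q_1,\dots,Q_m$ of regular patterns, the following are equivalent:*

1. $S_2\big(\bigcup_i\mathrm{mi}\,P_i\big)\subseteq L(\{Q_1,\dots,Q_m\})$;
2. $L(\{P_1,\dots,P_n\})\subseteq L(\{Q_1,\dots,Q_m\})$;
3. $\bigcup_i\mathrm{mi}\,P_i\sqsubseteq\bigcup_j\mathrm{mi}\,Q_j$.

*Proof.* Let $P$ be any of the given sets. Only finitely many patterns lie above a given one, so every common instance of $P$ lies below a member of $\mathrm{mi}\,P$. Hence $L(\{P\})=\bigcup_{p\in\mathrm{mi}\,P}L(p)$, which gives (3)⇒(2)⇒(1).

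The members of $\mathrm{mi}\,P$ are regular. Indeed, giving distinct names to all variable occurrences in a common instance produces a regular pattern above it. This is still a common instance, because no member of $P$ repeats a variable.

Assume (1), and let $p\in\mathrm{mi}\,P_i$. Suppose that each $Q_j$ contains a pattern $q_j$ with $p\not\preceq q_j$. By (1), $S_2(p)\subseteq L(q_1)\cup\dots\cup L(q_m)$, contrary to Theorem 2 (repeat a pattern if $m<k$). So $p$ is a common instance of some $Q_j$, and lies below a member of $\mathrm{mi}\,Q_j$. This is (3). ∎

The statement in [9] also assumes that the sets are *reduced*, which the proof does not need. The relation in (3) must be read as syntactic containment, as the accompanying text of [9] indicates. Plain set inclusion would fail for $P_1=\{a\}$ and $Q_1=\{x\}$.
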